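# Double Robustness Is Free in Matched Learning: Minimax Regret of Individualized Treatment Rules Based on Propensity and Prognostic Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment rules (ITRs) learned from electronic health records must be adjusted for confounding, and the analyst seldom knows which adjustment is right. Matched learning hedges by matching on propensity scores and prognostic scores in the hope that one of them is correct. In this work, we determine what this hedge costs. With one score of each kind it costs only constant factors. A statistic built from matched pairs chooses between any two learners and attains the minimax regret of an analyst who is told which score is correct, whatever the dimension and smoothness of the scores. For $d$-dimensional scores with smoothness $s\le1$, and a class of Vapnik–Chervonenkis (VC) dimension $v$ that contains an optimal rule, this regret is of order $\sqrt{v/n}+(v/n^2)^{s/(2s+d)}$. A second candidate of the same kind adds the term $\min\{n^{-s/d},n^{-4s/(4s+3d)}\}$, which does not involve $v$. Further candidates do not change the order. Our upper and lower bounds agree up to constants, except for logarithmic factors in the added term when $2s\le d\le4s$.

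**Keywords:** Individualized treatment rules; Matching; Double robustness; Multiple robustness; Minimax regret

## 1 Introduction

Electronic health records (EHRs) describe treatment responses in populations that trials rarely reach. The treatments are not randomized, so an ITR learned from EHRs is only as reliable as its adjustment for confounding. Wu, Zeng and Wang (2020) proposed M-learning, which adjusts by comparing matched patients. Patients cannot be matched on an entire record, so these authors recommended matching on propensity scores (Rosenbaum & Rubin, 1983) and prognostic scores (Hansen, 2008), and constructing several such scores. Their aim was a method that works when only some of the scores are right. They did not prove such a guarantee or ask how many patients it requires.

Regret bounds for ITRs are well developed when the adjustment is known. Over a class of VC dimension $v$, regret of order $\sqrt{v/n}$ is attainable with a known propensity (Kitagawa & Tetenov, 2018) or with two accurate nuisance estimators (Athey & Wager, 2021). For rough nuisance functions, close pairs and higher-order corrections give minimax rates for treatment effects (Robins et al., 2009; Gao & Han, 2020; Kennedy et al., 2024; Hou & Li, 2026). In these results the analyst knows which nuisance function is smooth, and in which variables.

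Robustness to a wrong adjustment has been studied mainly for average effects. Matching on both scores is doubly robust (Antonelli et al., 2018). Multiply robust weighting and matching allow several working models (Han & Wang, 2013; Yang & Zhang, 2023), and Cui and Tchetgen Tchetgen (2024) select among nuisance learners. These methods suggest that robustness is expensive. Joint matching adds up the dimensions of the scores, and the usual product bound on the bias becomes first order once a model is wrong. If only the error rates of the nuisance estimators are known, the latter loss is unavoidable (see Bonvini et al., 2024).

In this paper, we find the minimax regret when an unknown member of a list of scores is correct. One score of each kind can be combined with no loss of rate. Two scores of the same kind can cost a power of the sample size, and we determine that power. The cost does not grow with the complexity of the rule, and its exponent does not change with the length of the list.

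## 2 Methodology

### 2.1 ITRs and Candidate Scores

We observe independent copies of $O=(H,A,R)$, with covariates $H$, treatment $A\in\{-1,1\}$ and outcome $R$. Write $T=I(A=1)$ and
$$\pi(H)=E(T\mid H),\qquad m(H)=E(R\mid A=-1,H),\qquad \tau(H)=E(R\mid A=1,H)-m(H).$$
Let $P$ denote expectation over a new patient and $\|\cdot\|$ the $L_2(P)$ norm. An ITR is a function $D(H)\in\{-1,1\}$. Without unmeasured confounding, its value is $V(D)=P\{m+\tau I(D=1)\}$. A rule $D^*$ is optimal if $\tau D^*\ge0$, and the regret of $D$ is
$$\mathrm{Reg}(D)=V(D^*)-V(D)=P\{|\tau|I(D\ne D^*)\}.$$

The analyst has candidate propensity scores $S_1,\dots,S_J$ and candidate prognostic scores $U_1,\dots,U_K$. Each is a fixed function of $H$ with values in $[0,1]^d$, such as a block of laboratory values or a summary fitted on other data. Fix $s>0$, $B>1$ and $\eta\in(0,1/2)$. We call $S_j$ *correct* if $\pi$ is a function of $S_j$ with Hölder norm of order $s$ at most $B$. We call $U_k$ *correct* if $m$ is such a function of $U_k$. Here $s=1$ means Lipschitz. Put
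$$\rho=d/s .$$

Positive reweighting does not change the optimal rule, which is the retargeting principle of Kallus (2021). Indeed, $P\{w\tau(D^*-D)\}=2P\{w|\tau|I(D\ne D^*)\}$. Hence, if $w(H)$ lies between two positive constants and $\hat D$ maximizes a criterion $\hat\Psi$ over a class $\mathscr C$, then
$$\mathrm{Reg}(\hat D)\lesssim\inf_{D\in\mathscr C}\mathrm{Reg}(D)+\sup_{D\in\mathscr C}|\hat\Psi(D)-P(w\tau D)|.\tag{1}$$

Our methods use a fixed number of independent folds. We give each fold size $n$, which affects only constants. For a function of $(O_1,\dots,O_r)$, let $\mathbb U$ denote its average as $O_1,\dots,O_r$ run over $r$ separate folds not used in earlier steps. We assume the usual measurability of suprema, and all optimizations may be solved to within $1/n$.

### 2.2 Learning from Matched Triples

Matching on scores alone does not make M-learning consistent, even when both scores are correct. Let $\pi=1/2$ and $m=0$, and let $\tau$ equal $1$ or $-1/5$ with equal probability. All oppositely treated patients match exactly on $(\pi,m)$. With pairs weighted by their outcome difference, the population objective of Wu et al. (2020) is a constant plus $P\{D(\tau+P\tau)\}/4$. It is maximized by treating everyone, which has regret $1/10$. The partner's treatment effect has leaked into the comparison. Their Theorem 3.1, which matches on all of $H$, is not affected by this example.

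We avoid the leak by giving each patient one partner per score. Divide $[0,1]^d$ into $N_S$ equal cubes and let
$$M_S(i,j)=N_S\,I\{S(H_i)\text{ and }S(H_j)\text{ lie in the same cube}\}.$$
Define $M_U$ likewise with $N_U$ cubes. The criterion is
$$\hat\Psi(D)=\mathbb U\big[M_S(1,2)M_U(1,3)(1-T_3)\,D(H_1)(T_1-T_2)(R_1-R_3)\big].\tag{2}$$
Maximizing (2) is a weighted classification problem. The criterion is a matched version of double cross-fitting (Newey & Robins, 2018; McClean et al., 2024). When $N_U=1$ only $S$ is matched, and we call the maximizer the *pair rule* for $S$. Taking $N_S=1$ gives the pair rule for $U$.

### 2.3 Doubly Robust Learning

Close triples are scarcer than close pairs, so we do not rely on (2) for double robustness. Instead, we choose between a rule $D_S$ that trusts $S$ and a rule $D_U$ that trusts $U$. These two rules may come from any learners.

First, fit $\hat\pi$ as a function of $S$ by least squares over a minimal sup-norm net, of radius $n^{-s/(2s+d)}$, of the functions with Hölder norm at most $B$ and values in $[\eta,1-\eta]$. Fit $\hat m$ as a function of $U$ in the same way, using the controls and values in $[-1,1]$. Set
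$$G=(D_S-D_U)/2,\qquad Y=G(1-T)(R-\hat m),\qquad Y'=G(T-\hat\pi).$$
Let $L_S(i,j)$ be the kernel of the Lebesgue $L_2$ projection onto functions that are polynomials of degree less than $s$ on each cube, evaluated at $S(H_i)$ and $S(H_j)$. Then $|L_S|\lesssim M_S$, and $L_S=M_S$ if $s\le1$. Define $L_U$ likewise, and compute
$$\hat\Gamma=\mathbb U[G(T-\hat\pi)(R-\hat m)]+\mathbb U[L_S(1,2)Y_1Y_2]-\mathbb U[L_U(1,2)Y'_1Y'_2].\tag{3}$$
Return $\hat D=D_S$ if $\hat\Gamma\ge0$, and $\hat D=D_U$ otherwise.

The first term is a standard doubly robust comparison, whose bias is first order when one score is wrong. The second term multiplies the *outcome* residuals of patients matched on the *propensity* score. It is nearly zero if $U$ is correct, and it is large enough to cover the bias if $S$ is correct. The third term plays the opposite role. Related quadratic statistics appear in specification tests (Zheng, 1996) and in tests for the bias of doubly robust estimators (Liu et al., 2020).

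### 2.4 Multiply Robust Learning

With several candidates of one kind, the method depends on $\rho$.

**Matched quadruples ($\rho>4$).** Use $N$ cubes for every score. For propensity candidates $a$ and $b$, let
$$\hat Q(a,b)=\mathbb U\big[M_{S_b}(1,2)M_{S_a}(1,3)M_{S_a}(2,4)(T_1-T_2)(T_3-T_4)\big].\tag{4}$$
This is large when $S_a$ predicts treatment differences within pairs matched on $S_b$. In the manner of selection by tests (Birgé, 2006), choose the $b$ that minimizes $\max_a\{\hat Q(a,b)-\hat Q(b,a)\}$.

Choose a prognostic score in the same way, replacing $S$ by $U$ and $T$ by $R$, and multiplying the summand by $\prod_{i\le4}(1-T_i)$. Compute the pair rules for the two chosen scores, and then maximize (2) over these two rules with $N_S=N_U=N$. If only one kind of score is present, return its pair rule.

**Balancing ($\rho\le4$).** This method builds on generalized optimal matching (Kallus, 2020). Let $\mathcal G$ and $\mathcal F$ be the sets of functions $\pi\in[\eta,1-\eta]$ and $m\in[-1,1]$ for which some candidate would be correct. An empty list gives $\mathcal G=\{1/2\}$ or $\mathcal F=\{0\}$. Put $\mathcal W=\{g/(1-g):g\in\mathcal G\}$. Let $\mathbb P$ and $\mathbb P'$ be the empirical measures of two folds, let $\mathscr D$ be the class of rules, and write
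$$\|\xi\|_{\mathcal A}=\sup_{D\in\mathscr D,\,a\in\mathcal A}|\mathbb P(Da\xi)|.$$

1. Using only the second fold and the covariates of the first, choose $\tilde m_i\in[-1,1]$ to minimize $\sup_{D\in\mathscr D,g\in\mathcal G}|\mathbb P(Dg\tilde m)-\mathbb P'(DgR)|$. Using no outcomes, choose $\tilde w_i\in[0,1/\eta]$ to minimize $\|T-(1-T)\tilde w\|_{\mathcal F}$.
2. Choose $\hat g\in\mathcal G$ to minimize $e_1(g)=\|T-g\|_{\mathcal F\cup\{\tilde m\}}$. Choose $\hat f\in\mathcal F$ to minimize $e_2(f)=\|(1-T)(R-f)\|_{\mathcal W\cup\{\tilde w\}}$.
3. If $e_1(\hat g)\le e_2(\hat f)$, maximize $\mathbb P\{D(T-\hat g)R\}$ over $\mathscr D$. Otherwise maximize $\mathbb P\{DT(R-\hat f)\}$.

## 3 Theoretical Properties

We use the following conditions.

(A.1) $|R|\le1$ and $\eta\le\pi\le1-\eta$.

(A.2) Each score has a density between $1/B$ and $B$ on its unit cube.

(A.3) At least one of the $J+K$ scores is correct.

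(A.4) The class $\mathscr D$ has VC dimension $v\in[1,n]$ and contains an optimal rule.

No smoothness is required of $\tau$, of the densities, or of the nuisance function that has no correct score. The joint law of the scores is unrestricted.

For minimax statements, let $H=(X,S_1,\dots,S_J,U_1,\dots,U_K)$, and let $\mathscr D$ be any class of rules based on the tailoring variables $X$. Define
$$\mathcal R_n=\inf_{\hat D}\sup E\,\mathrm{Reg}(\hat D).$$
The supremum is over laws satisfying (A.1)–(A.4). The infimum is over all learners based on $n$ patients, including those that return rules outside $\mathscr D$. Our upper bounds also hold for rules that depend on all of $H$. Constants may depend on the dimensions, the smoothness and $(\eta,B,J,K)$, but not on $n$ or $v$. We take $n$ larger than such a constant.

### 3.1 Double Robustness

Here $J=K=1$. The two scores may have different dimensions and different smoothness $s>0$, and $\rho$ is the larger of the two ratios $d/s$. Let $\mathcal R_n^S$ and $\mathcal R_n^U$ be the minimax regrets when $S$, respectively $U$, is known to be correct.

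**Theorem 3.1** *Assume (A.1)–(A.3). Let $\epsilon_n=n^{-1/2}+n^{-2/(2+\rho)}$, and use $N_S\asymp N_U\asymp\epsilon_n^{-\rho}$ in (3). Let $D_S$ and $D_U$ be arbitrary rules, and let $D_0$ be one whose score is correct.*

*(a) The selected rule satisfies $E\,\mathrm{Reg}(\hat D)\le\eta^{-2}\mathrm{Reg}(D_0)+C\epsilon_n$.*

*(b) The minimax regrets satisfy*
$$\max(\mathcal R^S_{3n},\mathcal R^U_{3n})\le\mathcal R_{3n}\le C\max(\mathcal R_n^S,\mathcal R_n^U).$$

*(c) Suppose $U$ is called correct only if the outcome regressions in both arms are Hölder functions of $U$ with norm at most $B$. Then a two-arm version of (3) satisfies $E\,V(\hat D)\ge V(D_0)-C\epsilon_n$.*

The proof is in the Appendix.

**Remark 1.** With rate-optimal nuisance fits and one wrong model, the usual product bound gives an error of order $n^{-1/(2+\rho)}$. Theorem 3.1 replaces this by its square, down to the parametric rate. For $\rho>2$, the triple criterion (2) has the intermediate guarantee $n^{-3/(2+2\rho)}$ by Lemma A.2.

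**Remark 2.** Parts (a) and (c) place no restriction on the rules. Part (c) has no multiplicative loss, so it also preserves guarantees relative to the best rule in a misspecified class.

### 3.2 Minimax Regret

Now let all scores have the same $d$ and $s$, and define
$$a_n=\sqrt{\frac vn}+\Big(\frac v{n^2}\Big)^{1/(2+\rho)},\qquad b_n=\min\big\{n^{-1/\rho},\,n^{-4/(4+3\rho)}\big\}.$$

**Theorem 3.2** *Let $0<s\le1$.*

*(a) If $\max(J,K)=1$, then $\mathcal R_n\asymp a_n$.*

*(b) If $\max(J,K)\ge2$, then $\mathcal R_n\asymp a_n+b_n$ for $\rho<2$ and for $\rho>4$. For $2\le\rho\le4$,*
$$a_n+b_n(\log n)^{-3/2}\lesssim\mathcal R_n\lesssim a_n+b_n(\log n)^{I(\rho=2)}.$$

The proof is in the Appendix. For fixed $v$, and up to the stated logarithms, the rates are as follows.

| Candidates | $\rho\le2$ | $2<\rho\le4$ | $\rho>4$ |
|---|---|---|---|
| One score | $n^{-1/2}$ | $n^{-2/(2+\rho)}$ | $n^{-2/(2+\rho)}$ |
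| One of each kind | $n^{-1/2}$ | $n^{-2/(2+\rho)}$ | $n^{-2/(2+\rho)}$ |
| At least two of one kind | $n^{-1/2}$ | $n^{-1/\rho}$ | $n^{-4/(4+3\rho)}$ |

**Remark 3.** The three terms of $a_n+b_n$ are the cost of learning the rule in a trial, the cost of matching, and the cost of not knowing the score. Only the first two depend on $v$. For $\rho>4$, multiple robustness is therefore free exactly when $v\gtrsim n^{2\rho/(4+3\rho)}$.

**Remark 4.** Joint matching works in dimension $(J+K)d$. For $\rho>4$ and fixed $v$, the optimal multiply robust rate equals that of a single score of dimension $3d/2$, for any fixed length of the list.

**Remark 5.** The four patients in (4) reflect a real obstruction. In our lower bound, two populations with opposite optimal treatments give the same distribution to every tree of at most three matched patients. The algebraic reason is that a symmetric matrix with zero diagonal and zero row sums must vanish unless it has at least four rows.

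## 4 Discussion

We have shown that the double robustness sought by Wu et al. (2020) is attainable with no loss of rate, although not through their matched value function. Their advice to construct several scores is also free when $d<2s$, which covers scalar scores with Lipschitz links. When $d>2s$ and the class of rules is fixed, a second score of the same kind slows every method.

Several questions remain. Theorem 3.2 leaves logarithmic gaps for $2\le\rho\le4$, and it does not cover $s>1$ or unequal dimensions. The two scores in the least favorable distributions have a singular joint law, so assumptions on that law could reduce $b_n$. Finally, our methods use the smoothness $s$ and exact optimization over $\mathscr D$. We have not studied data-driven calipers, surrogate losses or finite-sample performance.

## Appendix

We use the following standard facts. The first three are from van der Vaart and Wellner (1996, Sections 2.2, 2.3, 2.6 and 2.7).

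- A VC class of rules has $L_2(Q)$ covering numbers at most $(C/u)^{Cv}$ at radius $u\le1$, for every probability measure $Q$.
- A Hölder ball has sup-norm entropy at most $Cu^{-d/s}$.
- Symmetrization and Dudley's chaining bound control the expected supremum of a sum of independent centered processes by its entropy integral.
- For bounded responses, least squares over $k$ bounded functions has expected squared $L_2$ error at most twice the smallest such error plus $C(1+\log k)/n$ (Györfi et al., 2002, Theorem 7.1).

By the second and fourth facts, $E\|\hat\pi-\pi\|^2\lesssim n^{-2/(2+\rho)}$ if $S$ is correct. The same bound holds for $\hat m$ if $U$ is correct.

### A.1 Three Lemmas on Matched Sets

**Lemma A.1** *Take a tree on $\{1,\dots,r\}$, $r\le4$. To each edge $e=\{i,j\}$ attach a factor $M_e(i,j)$, formed from any of the scores with $N_e$ cubes. Let $M$ be the product of these factors, and suppose $|F(O_1,\dots,O_r)|\lesssim M$. If $\mathscr C$ has VC dimension at most $v$, where $v\ge1$, then*
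$$E\sup_{D\in\mathscr C}\big|(\mathbb U-E)[D(H_1)F]\big|\lesssim\Big\{\frac vn\prod_e\Big(1+\frac{N_e}n\Big)\Big\}^{1/2}.$$

*Proof.* Root the tree at $a$. Let $\bar M(O_a)$ be the average of $M$ over the folds of the other arguments, and expand $E\bar M^2$ as an average over pairs of tuples. The pairs that share exactly the coordinates in a set $I\ni a$ form a fraction at most $n^{1-|I|}$ of all pairs.

In the second tuple, bound by $N_e$ the factor joining each $i\in I\setminus\{a\}$ to its parent. Integrate the unshared coordinates of that tuple from the leaves upward, and then integrate the first tuple. Each integration of a factor gives at most $B$. Summing over $I$ yields $E\bar M^2\lesssim\prod_e(1+N_e/n)$.

Now replace the empirical measures in $\mathbb U$ by $P$ one at a time. Given the other folds, the $a$th difference has the form $n^{-1}\sum_j(\mu_jD-E\mu_jD)$, where the $\mu_j$ are independent random signed measures. By Jensen's inequality, their total variation norms satisfy $E\|\mu_j\|_{TV}^2\lesssim E\bar M^2$.

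After symmetrization, and given the $\mu_j$, the sum has sub-Gaussian increments with variance factor
$$\sum_j\{\mu_j(D-D')\}^2\le\int(D-D')^2d\nu,\qquad\nu=\sum_j\|\mu_j\|_{TV}|\mu_j|.$$
Dudley's bound, with the VC covering bound for the normalized $\nu$, gives $C(v\sum_j\|\mu_j\|_{TV}^2)^{1/2}$. Taking expectations and dividing by $n$ proves the lemma. □

Let $\bar\pi_S$ be the mean of $T$ given the cube of $S$. Let $\bar m_U$ be the mean of $R$ given the cube of $U$ and $T=0$. Put $\delta_S=\|\pi-\bar\pi_S\|$ and $\delta_U=\|m-\bar m_U\|$. Both are at most $2$. For a correct score with $s\le1$ and $N$ cubes, $\delta\lesssim N^{-1/\rho}$.

**Lemma A.2** *Under (A.1) and (A.2), the maximizer of (2) over such a class $\mathscr C$ satisfies*
$$E\,\mathrm{Reg}(\hat D)\lesssim\inf_{\mathscr C}\mathrm{Reg}+\delta_S\delta_U+\Big\{\frac vn\Big(1+\frac{N_S}n\Big)\Big(1+\frac{N_U}n\Big)\Big\}^{1/2}.$$

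*Proof.* The functions $p_S=E\{M_S(1,2)\mid H_1\}$ and $p_U=E\{M_U(1,3)(1-T_3)\mid H_1\}$ lie in $[\eta/B,B]$. For any functions $g$ and $f$ of $H$,
$$E\{(T-g)(R-f)\mid H\}=\pi(1-g)\tau+(\pi-g)(m-f).\tag{5}$$
Integrating over patients 2 and 3 therefore gives
$$E\hat\Psi(D)=P(w\tau D)+P\{p_Sp_UD(\pi-\bar\pi_S)(m-\bar m_U)\},\qquad w=p_Sp_U\pi(1-\bar\pi_S).$$
Apply Cauchy–Schwarz, Lemma A.1 and (1). □

**Lemma A.3** *Under (A.1) and (A.2), for either kind of score, the candidate $\hat b$ chosen by quadruples satisfies*
$$E\,\delta_{\hat b}\lesssim\min_a\delta_a+\{n^{-1}(1+N/n)^3\}^{1/4}.$$

*Proof.* Consider propensity candidates, and write $\nabla f=f(H_1)-f(H_2)$. Integrating over patients 3 and 4 gives
$$Q(a,b):=E\hat Q(a,b)=E\{M_{S_b}(1,2)\,p_{S_a}(H_1)p_{S_a}(H_2)\,\nabla\pi\,\nabla\bar\pi_{S_a}\}.$$
If $\bar f$ is the mean of $f$ given the cube of $S_b$, then $E\{M_{S_b}(1,2)(\nabla f)^2\}=2P\{p_{S_b}(f-\bar f)^2\}$. This is of order $\delta_b^2$ for $f=\pi$, and at most $C\delta_a^2$ for $f=\pi-\bar\pi_{S_a}$. By Cauchy–Schwarz,
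$$c\delta_b^2-C\delta_a\delta_b\le Q(a,b)\le C\delta_b^2+C\delta_a\delta_b.$$
Hence the antisymmetric function $\Lambda(a,b)=Q(a,b)-Q(b,a)$ is at least $c\delta_b^2-C\delta_a^2$, with new constants.

Let $a$ minimize $\delta_a$, and let $\zeta$ be the largest error of the sample version $\hat\Lambda$. Antisymmetry gives $\Lambda(a',a)\le C\delta_a^2$ for all $a'$. Thus
$$c\delta_{\hat b}^2-C\delta_a^2-\zeta\le\max_{a'}\hat\Lambda(a',\hat b)\le\max_{a'}\hat\Lambda(a',a)\le C\delta_a^2+\zeta.$$
Lemma A.1 gives $E\zeta\lesssim\{n^{-1}(1+N/n)^3\}^{1/2}$, which proves the claim.

For prognostic candidates, the mean of the statistic is $\Pr(T=0)^4$ times the same expression under the law of the controls, with $m$ in place of $\pi$. The covariate density ratio between that law and $P$ lies in $[\eta,1/\eta]$, so the same argument applies. □

### A.2 Proof of Theorem 3.1

*Part (a).* Condition on $\hat\pi$, $\hat m$ and the two rules. Let $y(x)$ be the density of $S$ times $E(Y\mid S=x)$, and let $\Pi$ be the projection with kernel $L_S$. The second term of (3) has mean
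$$Q_S=\int(\Pi y)^2\le B\|E(Y\mid H)\|^2.\tag{6}$$
If $u$ has bounded Hölder norm, Taylor's theorem gives $\int(u-\Pi u)^2\lesssim\epsilon_n^2$. Since $\int uy=\int u\,\Pi y+\int(u-\Pi u)y$, it follows that
$$|P\{u(S)Y\}|\le Q_S+\tfrac B4\|u(S)\|^2+C\epsilon_n.\tag{7}$$
The same two bounds hold for $Q_U=E\{L_U(1,2)Y_1'Y_2'\}$, with $(U,Y')$ in place of $(S,Y)$. By (5),
$$\hat\Gamma=P(w\tau G)+b+Q_S-Q_U+\xi,\qquad w=\pi(1-\hat\pi),\quad b=P\{G(\pi-\hat\pi)(m-\hat m)\}.$$
Lemma A.1 gives $E|\xi|\lesssim(n^{-1}+\epsilon_n^{-\rho}n^{-2})^{1/2}\lesssim\epsilon_n$.

Suppose $S$ is correct. Then $b=P\{u(S)Y\}$, where $u(S)=(\pi-\hat\pi)/(1-\pi)$ has bounded Hölder norm. By (7), $b+Q_S\ge-C(\|\hat\pi-\pi\|^2+\epsilon_n)$. By (6) for $Y'$, $Q_U\le B\|\hat\pi-\pi\|^2$. So whenever $D_U$ is chosen,
$$P(w\tau G)\le C(\|\hat\pi-\pi\|^2+\epsilon_n)+|\xi|.$$

Suppose $U$ is correct. Then $b=P\{u(U)Y'\}$ with $u(U)=m-\hat m$, and $Q_S\le B\|\hat m-m\|^2$. So whenever $D_S$ is chosen,
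$$-P(w\tau G)\le C(\|\hat m-m\|^2+\epsilon_n)+|\xi|.$$

Now $P(w\tau G)$ is the $w$-weighted regret of $D_U$ minus that of $D_S$, and $\eta^2\le w\le1$. Taking expectations proves (a).

*Part (b).* The first inequality follows from inclusion of the models. For the second, run nearly minimax learners for the two submodels on the fold used for $\hat\pi$ and $\hat m$, and compute (3) on two more folds. The argument above gives $\mathcal R_{3n}\lesssim\max(\mathcal R_n^S,\mathcal R_n^U)+\epsilon_n$. Section A.4 shows that the maximum is at least $c\epsilon_n$, for every $s>0$.

*Part (c).* Write $\pi_a$ and $m_a$ for the propensity and regression of arm $a=\pm1$, with fits $\hat\pi_a$ and $\hat m_a$. Replace the first term of (3) by
$$\mathbb U\Big[G\sum_aa\{\hat m_a+I(A=a)(R-\hat m_a)/\hat\pi_a\}\Big].$$
Sum each of the other two terms over $a$, using
$$Y^{(a)}=GI(A=a)(R-\hat m_a),\qquad Y'^{(a)}=G\{I(A=a)/\hat\pi_a-1\}.$$
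The first term now has mean $V(D_S)-V(D_U)+\sum_aab_a$, where
$$b_a=P\{(1/\hat\pi_a-1/\pi_a)Y^{(a)}\}=P\{(m_a-\hat m_a)Y'^{(a)}\}.$$
Apply (6) and (7) to each arm as in (a), now with $w=1$. □

### A.3 Proof of Theorem 3.2: Upper Bounds

*Part (a).* With $N\asymp a_n^{-\rho}$ we have $vN/n^2\lesssim a_n^2$. By Lemma A.2, the pair rule for a correct score has expected regret $O(a_n)$. Since $\epsilon_n\le a_n$, Theorem 3.1(a) covers the case $J=K=1$.

*Part (b), $\rho>4$.* Let $\epsilon=a_n+b_n$ and $N\asymp\epsilon^{-\rho}$. Then
$$n^{-1}(1+N/n)^3\lesssim\epsilon^4,\qquad (v/n)(1+N/n)\lesssim\epsilon^2.$$
For the kind of score that has a correct candidate, Lemma A.3 gives $E\delta_{\hat b}\lesssim\epsilon$. By Lemma A.2, the corresponding pair rule has expected regret $O(\epsilon)$. Apply Lemma A.2 once more to the class formed by the two pair rules, with $v=1$ and $\delta_S\delta_U\le2\min(\delta_S,\delta_U)$. This gives the bound $O(\epsilon)$.

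*Part (b), $\rho\le4$.* Let $r_n=\sqrt{v/n}+n^{-1/\rho}(\log n)^{I(\rho=2)}$. Write $\approx$ when the supremum of the absolute difference, over $D\in\mathscr D$, $g\in\mathcal G$ and $f\in\mathcal F$, has expectation $O(r_n)$.

Each bounded class below that does not involve $\tilde m$ or $\tilde w$ has uniform entropy at most $Cv\log(C/u)+Cu^{-\rho}$. Chaining down to scale $n^{-1/\rho}$ shows that $\mathbb P\approx P\approx\mathbb P'$ on these classes.

Both minima in step 1 are $\approx0$, as the choices $\tilde m=E(R\mid H)$ and $\tilde w=\pi/(1-\pi)$ show. Moreover,
$$\mathbb P\{D\tilde m(T-\pi)\}\approx0,\qquad\mathbb P\{D\tilde w(1-T)(R-m)\}\approx0,\tag{8}$$
because the summands are bounded, independent and centered given the data used to form $\tilde m$, respectively $\tilde w$. Thus $e_1(\pi)\approx0$ and $e_2(m)\approx0$. By (A.3), $\min\{e_1(\hat g),e_2(\hat f)\}\approx0$.

Consider the first criterion. If $m\in\mathcal F$, then by (5),
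$$\mathbb P\{D(T-g)R\}\approx P\{D\pi(1-g)\tau\}+\mathbb P\{Dm(T-g)\}.$$
If $\pi\in\mathcal G$, then by step 1 and (8),
$$\mathbb P\{D(T-g)R\}-P\{D\pi(1-\pi)\tau\}\approx\mathbb P'\{D(\pi-g)R\}\approx\mathbb P\{D\tilde m(\pi-g)\}\approx\mathbb P\{D\tilde m(T-g)\}.$$
In both cases the last term is at most $e_1(g)$ in absolute value.

For the second criterion, $\mathbb P\{DT(R-f)\}\approx P(D\pi\tau)+\mathbb P\{DT(m-f)\}$. The last term is $\approx\mathbb P\{Dw(1-T)(R-f)\}$ for a suitable $w$. If $\pi\in\mathcal G$, take $w=\pi/(1-\pi)$, so that the two means agree. If $m\in\mathcal F$, take $w=\tilde w$ and use step 1 and (8). In both cases the resulting term is at most $e_2(f)$ in absolute value.

By (1), the rule in step 3 has expected regret $O(r_n)$. □

### A.4 Proof of Theorem 3.2: Lower Bounds

This section is valid for all $s>0$. We compare mixtures of distributions, as in Robins et al. (2009), and factor the likelihood over components of a sparse graph, as in Aronow and Lopatto (2026). The tree sums below are weighted homomorphism numbers (Lovász, 2012).

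**Step 1: finite arrays.** Fix $\kappa\in(0,1/2]$ with $(1+\kappa)/(1-\kappa)\le B$ and $(1-\kappa)/2\ge\eta$. An *array* of size $q$ has weights $W_b(u,u')\ge0$ and two signals $\beta_b^\pm(u,u')$. These are indexed by a color $b=\pm1$, a row $u\le q$ and a column $u'\le q$. Entries of weight zero are ignored. There are two versions, distinguished by
$$\alpha^\pm=\frac{W_1\beta_1^\pm+W_{-1}\beta_{-1}^\pm}{W_1+W_{-1}}\quad\text{(propensity)},\qquad\alpha^\pm=\beta^\pm_{-1}\quad\text{(prognostic)}.$$
An array is *admissible* if the following hold.

1. All row and column sums of $W_1+W_{-1}$ lie in $[1-\kappa,1+\kappa]$, and $|W_1-W_{-1}|\le\kappa(W_1+W_{-1})$.
2. $\alpha^+$ depends only on the row, and $\alpha^-$ depends only on the column.
3. At two *active* entries, $W_1+W_{-1}\ge1/4$ and $\pm(\beta_1^\pm-\beta_{-1}^\pm)\ge\kappa/2$. Elsewhere $\beta_1^\pm=\beta_{-1}^\pm$.

A *marked tree* $F$ is a tree whose edges join row vertices to column vertices. Each edge $e$ has a color $b(e)$, and some edges are marked. Define
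$$\hom(F;W,\beta)=\sum_\varphi\prod_eW_{b(e)}(\varphi e)\prod_{e\text{ marked}}\beta_{b(e)}(\varphi e),$$
where $\varphi$ runs over all maps of row vertices to rows and column vertices to columns. Let $\Delta(F)=\hom(F;W,\beta^+)-\hom(F;W,\beta^-)$. This vanishes on unmarked trees and is additive over the blocks of a block-diagonal array.

**Lemma A.4** *In both versions, and for every $L\ge1$, there are admissible arrays with the following properties.*

*(a) The size is 2, the signals are bounded by 2, and $\Delta=0$ on trees with one edge.*

*(b) The size is $2L+4$, the signals are bounded by 2, and $\Delta=0$ on trees with one mark and at most $L$ edges.*

*(c) $\Delta=0$ on trees with one mark and at most $L$ edges, and on all trees with at most three edges.*

*Proof.* We start with (b). Let $\ell=L+2$, and take the cycle on $\mathbb Z/4\ell\mathbb Z$, with even vertices as rows and odd vertices as columns. Give the edge $\{j,j+1\}$ the sign $\sigma=(-1)^j$ for $-\ell<j\le\ell$, and $\sigma=-(-1)^j$ for $\ell<j\le3\ell$. On these edges set
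$$W_b=\frac{1+\kappa b\sigma}4\quad\text{(propensity)},\qquad W_1=\frac{1+\kappa\sigma}4,\ \ W_{-1}=\frac14\quad\text{(prognostic)}.$$
All other weights are zero. At every vertex except $\ell+1$ and $3\ell+1$, the two incident signs are opposite, so the weights of each color sum to $1/2$.

Let $\psi=1$ on the vertices $1,\dots,2\ell$, and $\psi=-1$ on the rest. On an edge whose ends have the same value of $\psi$, set all signals equal to that value. The two remaining edges, $\{0,1\}$ and $\{2\ell,2\ell+1\}$, are the active entries. They have opposite signs $\sigma$, and each has $\psi=-\sigma$ at its row and $\psi=\sigma$ at its column. On them set
$$\beta_b^\pm=\mp\sigma/(4W_b).$$
Then $\alpha^\pm=\mp\sigma$, which gives condition 2. Also, $\pm(\beta_1^\pm-\beta_{-1}^\pm)$ equals $2\kappa/(1-\kappa^2)$ in the propensity version and $\kappa/(1+\kappa\sigma)$ in the prognostic version. So the array is admissible.

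The quantity $W_b(\beta_b^+-\beta_b^-)$ equals $-\sigma/2$ on active entries and zero elsewhere. Take a tree with $t\le L$ edges and map its single marked edge to an active entry. The tree cannot reach either exceptional vertex, so summing out the other edges from the leaves gives $2^{1-t}$. The contributions of the two active entries cancel, which proves (b).

For (a), keep only the two active entries and double their weights.

For (c), we may assume $L\ge3$. We append $3\times3$ blocks to the array in (b). Their weights lie in a small open neighborhood $\mathcal O$ of the constant $1/6$, and their signals do not depend on color. Let $\mathcal T_j$ be the set of isomorphism classes of trees with at most three edges and exactly $j$ marks. Consider the following vectors in $\mathbb R^{\mathcal T_2}$:
$$\hom(\cdot\,;W,\xi)\quad\text{and}\quad-\hom(\cdot\,;W,\zeta),$$
where $W\in\mathcal O$, $\xi$ is a function of the row and $\zeta$ is a function of the column. We claim that the convex cone they generate is the whole space.

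If not, there is $f\ne0$ such that the quadratic form $\beta\mapsto\sum_Ff(F)\hom(F;W,\beta)$ is nonnegative on row functions and nonpositive on column functions, for every $W\in\mathcal O$. The form must vanish at $\beta=1$. Its derivative at $1$ in the direction of the indicator of any row or column $x$ must then vanish too:
$$\sum_Ff(F)\sum_\varphi\#\{\text{marked }e:x\in\varphi e\}\prod_eW_{b(e)}(\varphi e)=0.$$
This polynomial in $W$ vanishes on an open set, so all its coefficients are zero.

Embed a colored tree $F_0$ with two or three edges in the block, and extract the coefficient of $\prod_{e\in F_0}W_{b(e)}(e)$. A contributing map is a bijection on edges between two trees, and hence an isomorphism. For $e\ne e'$, let $h(e,e')$ be the value of $f$ at $F_0$ with $e$ and $e'$ marked, multiplied by the number of automorphisms of that marked tree. We obtain
$$\sum_{e\ni x}\ \sum_{e'\ne e}h(e,e')=0\quad\text{for every vertex }x\text{ of }F_0.$$
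Removing leaves one at a time gives $\sum_{e'\ne e}h(e,e')=0$ for every edge $e$. Since $h$ is symmetric and there are at most three edges, $h=0$. Hence $f=0$, a contradiction, and the claim follows.

Use the claim to write $-\Delta$ on $\mathcal T_2$ as a nonnegative combination of the generators.

- For a term $a\hom(\cdot\,;W,\xi)$, append two blocks with weights $W$ and $\beta^-=0$. Let $\beta^+$ equal $\sqrt{a/2}\,\xi$ in one and its negative in the other.
- For a column term, do the same with $\zeta$, exchanging $\beta^+$ and $\beta^-$.

This cancels $\Delta$ on $\mathcal T_2$ and leaves it unchanged on all trees with an odd number of marks.

The same extraction of coefficients shows that the vectors $\hom(\cdot\,;W,1)$, $W\in\mathcal O$, span $\mathbb R^{\mathcal T_3}$. Take three blocks with weights $W$, constant signals $\beta^+=2z,-z,-z$, and $\beta^-=-\beta^+$. Together they add $12z^3\hom(\cdot\,;W,1)$ to $\Delta$ on $\mathcal T_3$, and nothing on trees with one or two marks. Finitely many such triples cancel $\Delta$ on $\mathcal T_3$. All appended blocks preserve admissibility. □

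**Step 2: distributions.** Take an admissible array, $v_0\le v$ points shattered by $\mathscr D$, and signs $\omega\in\{\pm1\}^{v_0}$. Divide the range of a score $S$ into $N$ cubes, where $qv_0$ divides $N$. Collect the cubes into *row groups* of $q$ cubes each, and allot equally many groups to each shattered point. Form *column groups* in the same way for a second score $S'$. In each group, assign the types $1,\dots,q$ to the cubes by an independent uniform permutation. Fix a smooth nonzero function $0\le\phi\le1$ with compact support in $(0,1)^d$.

Given $\omega$ and the permutations, generate a patient as follows.

1. Draw $X$ uniformly from the $v_0$ points. Draw one of its row groups and one of its column groups, uniformly and independently.
2. Draw $(u,u',b)$ with probability $W_b(u,u')/|W|$, where $|W|$ is the total weight. Draw $Z$ uniformly from $[0,1]^d$.
3. Place $S$ and $S'$ in the cubes of types $u$ and $u'$ in the chosen groups, both at relative position $Z$.
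4. Draw $y=\pm1$ with mean $\epsilon\phi(Z)\beta_b^{\omega_X}(u,u')$.

In the propensity version, $(A,R)=(y,b)$ and $S,S'$ are propensity candidates. In the prognostic version, $(A,R)=(b,y)$ and they are prognostic candidates. All other scores are independent and uniform.

Put $\gamma=\epsilon\max|\beta|$, and require $\gamma\le cN^{-1/\rho}$ for a small $c\le\kappa$. Condition 1 then gives (A.1) and (A.2), since the density of $S$ on a cube is $q/|W|$ times a row sum, and similarly for $S'$.

The two versions have $\pi=(1+\epsilon\phi\alpha^{\omega_X})/2$ and $m=\epsilon\phi\alpha^{\omega_X}$, respectively. If $v_0=1$, condition 2 and the bound on $\gamma$ show that $S$ is correct for $\omega=1$ and $S'$ is correct for $\omega=-1$. For array (a), each row has a single entry. In that case $S$ is correct for all $v_0$ and $\omega$, and we omit $S'$ from $H$.

In the prognostic version, $\tau=\epsilon\phi(\beta_1^{\omega_X}-\beta_{-1}^{\omega_X})$. In the propensity version, computing $\mathrm{cov}(A,R\mid H)$ shows that $\tau$ is this expression multiplied by
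$$\frac{W_1W_{-1}}{(W_1+W_{-1})^2\,\pi(1-\pi)}\ge\frac34 .$$
So $\omega_X\tau\gtrsim\epsilon\phi(Z)$ on active entries, and $\tau=0$ elsewhere. In particular, (A.4) holds.

Let $H_x^*$ be the covariates of a new patient with $X=x$, with a uniformly chosen active entry, and with $Z$ drawn from the density proportional to $\phi$. Each active entry has probability at least $1/(8q)$. Averaging over the permutations and a uniform $\omega$, every learner satisfies
$$E\,\mathrm{Reg}(\hat D)\gtrsim\frac{\epsilon}{qv_0}\sum_x\Pr\{\hat D(H_x^*)\ne\omega_x\}\ge\frac{\epsilon}{2q}(1-\mathrm{TV}).\tag{9}$$
Here TV is the largest total variation distance, over $x$, between the joint laws of the sample and $H_x^*$ under $\omega_x=1$ and $\omega_x=-1$.

**Step 3: total variation.** Let $\lambda=nq/N$, and suppose $\lambda\le1/100$. We show that the three arrays of Lemma A.4 give
$$\mathrm{TV}\le\begin{cases}2\lambda+C\gamma(n\lambda/v_0)^{1/2}&\text{for (a)},\\ 3\lambda+n(6\lambda)^L+C\gamma^2n^{1/2}&\text{for (b), with }v_0=1,\\ 3\lambda+n(6\lambda)^L+C\gamma^2(n\lambda^3)^{1/2}&\text{for (c), with }v_0=1,\end{cases}\tag{10}$$
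where $C$ is an absolute constant.

Reveal $S'$ in all cases, which can only increase TV. Condition on the values of $X$ and $Z$ and on the groups of all patients; their law does not depend on $\omega$. Patients with $X\ne x$ carry no information about $\omega_x$. The others are the edges of a bipartite multigraph whose vertices are the groups. Distinct components involve distinct permutations, so their remaining data are independent.

With probability at least $1-2\lambda$, both groups of $H_x^*$ are unoccupied. Its cubes are then uniform and independent of the sample under both hypotheses.

For a component with $t$ patients, the remaining data are the cubes and the pairs $(b_i,y_i)$. Their probability function is
$$p_\pm=(2|W|)^{-t}\sum_I\mu_I^\pm\prod_{i\in I}\epsilon\phi(Z_i)y_i,\qquad\mu_I^\pm=E\Big[\prod_iW_{b_i}(u_i,u_i')\prod_{i\in I}\beta_{b_i}^\pm(u_i,u_i')\Big].$$
Here $I$ runs over subsets of the component, and the expectation is over the random types $(u_i,u_i')$ of the observed cubes.

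Let $p_0$ be the probability function at $\epsilon=0$. Since $\gamma\le1/2$, we have $p_\pm\ge2^{-t}p_0$. If $\mu_I^+=\mu_I^-$ whenever $|I|<r$, then $|p_+-p_-|\le2^{t+1}\gamma^rp_0$. The squared Hellinger distance is then at most
$$\sum(p_+-p_-)^2/p_-\le4\cdot8^t\gamma^{2r}.\tag{11}$$
This always holds with $r=1$.

Suppose the component is a tree. Up to a factor common to both hypotheses, $\mu_I^\pm$ is a sum over assignments of types to the occupied cubes that are injective within each group. By inclusion–exclusion, it is a fixed linear combination of unrestricted sums over the graphs obtained by merging cubes within groups.

Each of these graphs is a forest, because a cycle would give a closed trail in the component. Each unrestricted sum is therefore a product of terms $\hom(F;W,\beta^\pm)$, where $F$ has at most $t$ edges and at most $|I|$ marks. For tree components, Lemma A.4 now gives:

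- $p_+=p_-$ if $t=1$, for array (a);
- the bound (11) with $r=2$ if $t\le L$, for arrays (b) and (c);
- $p_+=p_-$ if $t\le3$, for array (c).

Each point $x$ has $N/(qv_0)$ groups on each side. By Cayley's formula, the expected number of connected sets of $t$ patients with $X=x$ is at most
$$\binom nt v_0^{-t}\,t^{t-2}\Big(\frac{2qv_0}N\Big)^{t-1}\le\frac n{v_0}(6\lambda)^{t-1}.$$
When $v_0=1$, a component with more than $L$ patients thus occurs with probability at most $n(6\lambda)^L$. A cycle, including a double edge, occurs with probability at most $\sum_{j\ge1}\lambda^{2j}\le\lambda$.

Squared Hellinger distance is subadditive over independent components, and Hellinger distance bounds total variation. Sum (11) over $t\ge2$ for (a), over $t\ge1$ for (b), and over $t\ge4$ for (c). The series converge because $48\lambda<1/2$. Jensen's inequality gives (10).

**Step 4: choice of parameters.** We first prove the bound $a_n$ when a single score, of either kind, is known to be correct.

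For the term $\sqrt{v/n}$, let $X$ be uniform on $v$ shattered points and let the scores be independent and uniform. Take $R=\pm1$, $\pi=1/2$, $m=0$ and $\tau=\epsilon\omega_X$. Changing one sign changes the law of the sample by at most $Cn\epsilon^2/v$ in squared Hellinger distance. The argument for (9), with $\epsilon=c\sqrt{v/n}$, gives the bound.

Next let $r=(v/n^2)^{1/(2+\rho)}$. We may assume $r\ge\sqrt{v/n}$, which implies $r^{-\rho}\ge n$. Use array (a). Let $v_0\in(v/2,v]$ be a power of 2, let $N$ be the least power of $2^d$ exceeding $200r^{-\rho}$, and let $\epsilon=cr$. Then $\lambda\le1/100$ and $\gamma^2n\lambda/v_0\lesssim c^2$. For small $c$, (9) and (10) give a lower bound of order $r$.

These distributions belong to every model that lists the given score. This proves $\mathcal R_n\gtrsim a_n$, and also the bound used in Theorem 3.1(b).

Now suppose there are two candidates of one kind, and take $v_0=1$. If $\rho\le2$, then $b_n\le a_n$ and nothing remains to prove.

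If $2<\rho\le4$, use array (b) with $L=\lceil\log n\rceil$, so that $q\asymp\log n$. Let $N^{1/d}$ be the least multiple of $q$ for which $N\ge100nq$, and let $\epsilon=cN^{-1/\rho}$. Then $N\asymp n\log n$, $n(6\lambda)^L\le1/n$ and $\gamma^4n\to0$. By (9) and (10),
$$\mathcal R_n\gtrsim\epsilon/q\asymp n^{-1/\rho}(\log n)^{-1-1/\rho}\ge b_n(\log n)^{-3/2}.$$

If $\rho>4$, use array (c) with a fixed $L>(4+3\rho)/(\rho-4)$. Its size and signals do not depend on $n$. Take $N\asymp n^{4\rho/(4+3\rho)}$ with $q$ dividing $N^{1/d}$, and let $\epsilon=cN^{-1/\rho}$. Then $\lambda\asymp n^{-(\rho-4)/(4+3\rho)}$, so $n(6\lambda)^L\to0$ and $\gamma^4n\lambda^3\lesssim c^4$. For small $c$, (9) and (10) give $\mathcal R_n\gtrsim n^{-4/(4+3\rho)}=b_n$. □
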